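# An exponential gap between damped and undamped nonsmooth Newton methods for elliptic generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized complementarity problems formed by two affine, uniformly elliptic difference operators on a periodic grid. For leading coefficients with a fixed modulus of continuity, we prove that the Kanzow–Kleinmichel Newton method with fixed $\lambda\in(0,4)$ and an Armijo search converges globally and linearly in every dimension. The rate is independent of the mesh and of the right-hand sides. We then prove that full steps lose this property, whichever sequence of parameters in $[0,4)$ is prescribed in advance. For one pair of constant-coefficient five-point operators in the plane, the worst case over all grids and all right-hand sides bounded by one takes at least a fixed power of $1/\epsilon$ full steps to reach accuracy $\epsilon$, against $O(\log(1/\epsilon))$ damped steps. The lower bound covers policy iteration and the Fischer–Burmeister method, and extends to the $p$-norm Fischer–Burmeister functions.

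**Keywords** Nonsmooth Newton · Generalized complementarity · Mesh independence · Line search · Policy iteration

**Mathematics Subject Classification (2020)** 90C33 · 49M15 · 65K15 · 65N06

## 1 Introduction

Given $F,G:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem asks for a vector $u$ with

$$F_i(u)\ge0,\qquad G_i(u)\ge 0,\qquad F_i(u)G_i(u)=0,\qquad i=1,\dots,n. \tag{1}$$

We consider

$$F(u)=Au-f,\qquad G(u)=Bu-g, \tag{2}$$

where $A$ and $B$ are both elliptic difference operators. Then (1) is the discrete Bellman equation of a controller who chooses between two diffusions [4, 5].

A complementarity function $\varphi$ vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. It turns (1) into the system $\Phi(u)=0$, where $\Phi_i=\varphi(F_i,G_i)$. Kanzow and Kleinmichel [2] introduced the family

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b .$$

The value $\lambda=2$ gives the Fischer–Burmeister function. At the endpoint $\varphi_0=-2\min$, Newton's method for (2) is policy iteration [6, 7].

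Vivas, Pérez and Arias [1] carried the line search methods of [2, 3] over to (1) and obtained local quadratic convergence at regular solutions. In their experiments, some of which involve finite difference matrices, no value of $\lambda$ was best for every problem, and they left its choice open. For a discretized problem, the relevant question is which choices keep the iteration count small as the mesh is refined. A local theorem on a fixed grid does not answer it.

For policy iteration, superlinear convergence on a fixed mesh is proved in [7] and, under a Cordes condition, in [8]. A linear rate in the continuum is known when the diffusion is not controlled [9], and Miao [10] proved strong Sobolev convergence for a class of problems with controlled diffusion. On the negative side, iteration counts grow under refinement for obstacle problems [11], and can be exponential for general Markov decision processes [12]. Neither of those two classes is uniformly elliptic.

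Here we show that, for (2) on periodic grids, the step size decides the worst-case order of complexity.

* With an Armijo search, each fixed $\lambda\in(0,4)$ gives a global linear rate independent of the mesh (Theorem 1). The leading coefficients must have a fixed modulus of continuity. No Cordes condition, strict complementarity or smoothness of $f,g$ is needed.
* With full steps, no prescribed sequence $\lambda_k\in[0,4)$ has a mesh-independent rate better than algebraic (Theorem 2). This happens for a single, strongly anisotropic pair of constant-coefficient operators in the plane. The right-hand sides are bounded by one, but they oscillate and depend on the number of steps.

The second statement is the main result. It holds even though full steps with fixed $\lambda$ converge monotonically from every starting point, so that no globalization appears to be needed.

The first proof adapts the acute-angle inequality of Ladyzhenskaya and Sobolevskii, which Brezis and Evans [4] applied to the two-operator equation. The second constructs electrical networks that delay Newton's method, and transfers them to the grid by lamination, a standard tool in convex integration and composites [13, 14].

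Section 2 fixes the setting, and Section 3 studies the reformulation. Section 4 gives the algorithm, states both theorems and proves the first. Section 5 proves the second, and Section 6 concludes.

## 2 Preliminaries

Vectors are functions on the grid $(h\mathbb Z/\mathbb Z)^d$, where $1/h\in\mathbb N$. We write $\langle u,v\rangle=h^d\sum_xu(x)v(x)$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_1=\langle|u|,1\rangle$. Fix a finite set $\Lambda\subset\mathbb Z^d$ containing the unit vectors $e_1,\dots,e_d$, and put

$$D_zu(x)=\frac{u(x+hz)-u(x)}h,\qquad \Delta_zu(x)=\frac{u(x+hz)-2u(x)+u(x-hz)}{h^2}.$$

Let $\Delta_i=\Delta_{e_i}$, $\Delta=\sum_i\Delta_i$ and $\|u\|_{H^2}=\|u\|+\|\Delta u\|$. The positive constants $c,C$ never depend on $h$.

**Definition 1** An operator $c_0-\sum_{z\in\Lambda}(c_z\Delta_z+b_zD_z)$ is *elliptic*, with constant $\kappa\geq1$ and modulus $\varpi$, if its coefficients take values in $[0,\kappa]$, the coefficients $c_0,c_{e_1},\dots,c_{e_d}$ are at least $1/\kappa$, and the $c_z$, $z\in\Lambda$, have modulus of continuity $\varpi$.

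Any row-wise convex combination of such operators is a strictly diagonally dominant M-matrix, and so has a nonnegative inverse.

Let $\Xi=\{(a,b)\ne(0,0):ab\le0\}$, and let $\partial$ denote Clarke's generalized gradient.

**Definition 2** Let $p>1$. A positively homogeneous Lipschitz complementarity function $\varphi$ has *order $p$* if:

1. every $(\alpha,\beta)\in-\partial\varphi(a,b)$ satisfies $\alpha,\beta\ge0$ and $\alpha+\beta>0$;
2. $\varphi$ is continuously differentiable near $\Xi$;
3. on $\Xi$, with ratios taken in $[0,\infty]$,

$$\frac\alpha\beta\ge\max\Big\{1,\frac b{|a|}\Big\}^p\ \text{ if }a\le0\le b,\qquad \frac\beta\alpha\ge\max\Big\{1,\frac a{|b|}\Big\}^p\ \text{ if }b\le0\le a. \tag{3}$$

We need a version of the lamination lemma (cf. [13]) in which one geometry serves all fields. Consider a binary tree of depth $D$. Each interior node is labelled *series* or *parallel* and gives weights $t,1-t\in(0,1)$ to its children. A family of pairs $(P_n,Q_n)$ indexed by the nodes is *compatible* if it vanishes at the root and satisfies two rules. At a series node, both children have the parent's $Q$, and the parent's $P$ is their weighted mean. At a parallel node, the roles of $P$ and $Q$ are exchanged.

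**Lemma 1** *For every $\delta>0$ there are disjoint finite unions of open rectangles $O_e\subset(0,1)^2$, indexed by the leaves and of total area greater than $1-\delta$, with the following property. For each compatible family bounded by $K$, there is a smooth periodic $\psi$ such that*

$$|\psi|\le\delta K,\qquad|\partial_{11}\psi|,\ |\partial_{22}\psi|\le3DK,\qquad(\partial_{11}\psi,\partial_{22}\psi)=(P_e,Q_e)\ \text{ on }O_e .$$

*Proof* Assign the unit square to the root and descend the tree. Suppose that a rectangle is assigned to a series node with children $1,2$. By mollifying a step function of mean zero, choose a smooth periodic $w$ such that $|w''|\le1$ and $w''$ equals $1-t$ and $-t$ on two intervals that fill almost the whole period. Let $0\le\chi\le1$ be a cutoff supported in the rectangle and equal to one on a slightly smaller rectangle. Add to $\psi$ the function

$$(P_1-P_2)\,\chi(x)\,m^{-2}w(mx_1).$$

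For large $m$, chosen independently of the family, this term is arbitrarily small relative to $K$, and its two pure second derivatives are bounded by $3K$. On the two resulting sets of stripes in the smaller rectangle, it changes the parent's pair into the children's pairs. Assign these stripes to the children. At parallel nodes use $x_2$.

There are finitely many operations, each losing arbitrarily little area, and at most $D$ terms are nonzero at any point. □

## 3 The operator $\Phi_\lambda$

**Lemma 2** *For $\lambda\in[0,4)$, the function $\varphi_\lambda$ has order $2$, and $\alpha+\beta\ge2-\sqrt\lambda$. For $p>1$, the function $\|(a,b)\|_p-a-b$ of [15] has order $p$.*

*Proof* The case $\lambda=0$ is immediate. For $\lambda>0$, let $n$ denote the square root in $\varphi_\lambda$. The inequalities $\alpha,\beta\ge0$ are Lemma 4 of [1]. Since $n\ge\sqrt\lambda\,|a+b|/2$,

$$\alpha+\beta=2-\frac{\lambda(a+b)}{2n}\ge2-\sqrt\lambda .$$

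These bounds pass to the generalized gradient at the origin.

Let $a<0\le b$ and $t=2\varphi_\lambda(a,b)/(4-\lambda)>0$. Differentiation, and squaring the definition of $\varphi_\lambda$, give

$$\frac\alpha\beta=\frac{t+b}{t+a},\qquad(t+a)(t+b)=\frac\lambda4t^2 .$$

Hence $\alpha/\beta\ge(1+b/t)^2$. The second identity also gives $t(a+b)+ab\le0$, that is, $1+b/t\ge b/|a|$. If $a=0<b$, then $\beta=0$. Symmetry completes the proof of (3).

For $n=\|(a,b)\|_p$ we have $\alpha,\beta\ge0$ and $\alpha+\beta\ge2-2^{1/p}$. If $a\le0\le b$, then $\alpha\ge1$ and $\beta=1-(b/n)^{p-1}\le(|a|/n)^p$, which gives (3). □

The next estimate requires no regularity of the weight $\theta$.

**Proposition 1** *Let $A,B$ be elliptic, let $\theta$ be any grid function with values in $[0,1]$, and put $H=\theta A+(1-\theta)B$. Then $\|w\|_{H^2}\le C\|Hw\|$ for all $w$, where $C$ depends only on $d,\Lambda,\kappa,\varpi$.*

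*Proof* The discrete Fourier transform gives $\|\Delta_zw\|\le C\|\Delta w\|$ and $\|D_zw\|\le\delta\|\Delta w\|+C_\delta\|w\|$ for every $\delta>0$.

Choose smooth $\chi_j$ with $\sum_j\chi_j^2=1$, on whose supports the leading coefficients oscillate by at most $\delta$. Let $A_j,B_j$ be the second-order parts with coefficients frozen there. The commutator of $\Delta_z$ and $\chi_j$ is of first order. Hence, for $\mu\ge1$,

$$\chi_j(A+\mu)w=(A_j+\mu)(\chi_jw)+r_j,\qquad\Big(\sum_j\|r_j\|^2\Big)^{1/2}\le C\delta\|\Delta w\|+C_\delta\|w\|,$$

and likewise for $B$ and $-\Delta$. The symbols of $A_j,B_j$ are real and at least $1/\kappa$ times that of $-\Delta$. Therefore

$$\langle(A_j+\mu)v,(B_j+\mu)v\rangle\ge\kappa^{-2}\|\Delta v\|^2+\mu^2\|v\|^2 .$$

Sum over $v=\chi_jw$, and fix first $\delta$ small and then $\mu$ large. This gives

$$\langle(A+\mu)w,(B+\mu)w\rangle\ge c(\|\Delta w\|+\mu\|w\|)^2 .$$

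All real $a,b$ satisfy $ab\le|\theta a+(1-\theta)b|\,(|a|+|b|)$. Consequently

$$\|w\|_{H^2}\le C\|(H+\mu)w\|. \tag{4}$$

It remains to remove $\mu$. For any $\delta>0$, separating low and high frequencies gives

$$w=w'+w'',\qquad\|w'\|_\infty\le C_\delta\|w\|_1,\qquad\|w''\|\le\delta\|w\|_{H^2}. \tag{5}$$

Let $\omega=H^{-T}1\ge0$. Since $H1\ge1/\kappa$, we have $\|\omega\|_1\le\kappa$. Applying (4) and (5) to $w=(H+\mu)^{-1}\omega$, we obtain

$$\|\omega\|^2=\langle1+\mu\omega,w\rangle\le C_\delta\|\omega\|+C\delta\|\omega\|^2 ,$$

so $\|\omega\|\le C$. Every $w$ therefore satisfies $\|w\|_1\le\langle\omega,|Hw|\rangle\le C\|Hw\|$. By (4) and (5), $\|w\|_{H^2}\le C_\delta\|Hw\|+C\delta\|w\|_{H^2}$, and we take $\delta$ small. □

The mean value theorem, Lemma 2 and Proposition 1 now give

$$c\|u-v\|_{H^2}\le\|\Phi_\lambda(u)-\Phi_\lambda(v)\|\le C\|u-v\|_{H^2}, \tag{6}$$

uniformly for $\lambda$ bounded away from $4$. Problem (1)–(2) has a unique solution [7], which we denote by $u_*$.

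## 4 Algorithm and convergence results

**Algorithm 1** Given $u_0$ and functions $\varphi^{(k)}$ as in Definition 2, repeat for $k=0,1,\dots$:

1. At each grid point choose $(\alpha,\beta)\in-\partial\varphi^{(k)}(F(u_k),G(u_k))$.
2. Solve $(\alpha A+\beta B)d_k=\Phi^{(k)}(u_k)$.
3. Set $u_{k+1}=u_k+t_kd_k$.

The *undamped* version takes $t_k=1$. The *damped* version fixes $\sigma\in(0,1/2)$ and takes the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Psi^{(k)}(u_k+t_kd_k)\le(1-2\sigma t_k)\Psi^{(k)}(u_k),\qquad\Psi^{(k)}=\tfrac12\|\Phi^{(k)}\|^2. \tag{7}$$

The damped version is the method of [1] without its gradient safeguard, which Proposition 1 makes unnecessary.

Homogeneity gives $\varphi(a,b)=-\alpha a-\beta b$. A full step therefore solves

$$\theta_kF(u_{k+1})+(1-\theta_k)G(u_{k+1})=0,\qquad\theta_k=\frac{\alpha}{\alpha+\beta}. \tag{8}$$

**Remark 1** For fixed $\lambda\in[0,4)$, the undamped method converges from every starting point on each grid, by the usual argument for policy iteration. Indeed, (8) implies $u_k\le u_*$ and $\Phi_\lambda(u_k)\ge0$ for $k\ge1$. The iterates thus increase and converge, which forces $d_k\to0$ and $\Phi_\lambda(u_k)\to0$.

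**Theorem 1** *Let $A,B$ be elliptic and $\varphi^{(k)}=\varphi_{\lambda_k}$, where the $\lambda_k$ lie in a compact subinterval of $(0,4)$ and have finite total variation. For all $h,f,g,u_0$, the damped method satisfies*

$$\|u_k-u_*\|_{H^2}\le Cq^k\|u_0-u_*\|_{H^2}.$$

*Here $C$ and $q<1$ depend only on $d,\Lambda,\kappa,\varpi,\sigma$, the subinterval and the total variation.*

*Proof* The function $\varphi_\lambda^2$ is homogeneous of degree two and smooth away from the origin. Its gradient is therefore Lipschitz, uniformly on the subinterval. By Lemma 2 and Proposition 1, $\|Ad_k\|+\|Bd_k\|\le C\|\Phi^{(k)}(u_k)\|$. Hence

$$\Psi^{(k)}(u_k+td_k)\le(1-2t+C_1t^2)\Psi^{(k)}(u_k),\qquad C_1\ge1 .$$

Thus (7) holds for $t\le1/C_1$, and each step multiplies $\Psi^{(k)}$ by at most $1-\sigma/C_1$.

Integrating $\alpha+\beta\ge c$ along the direction $(1,1)$ gives $|\varphi_\lambda(a,b)|\ge c|\min(a,b)|$. So $|\partial_\lambda\varphi_\lambda|=|ab|/(2n)\le C|\varphi_\lambda|$, with $n$ as in Lemma 2. It follows that $\Psi^{(k+1)}\le e^{C|\lambda_{k+1}-\lambda_k|}\Psi^{(k)}$. Multiply these estimates and apply (6). □

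For the lower bound, let $d=2$ and

$$A=1-\frac{\Delta_1+\rho\Delta_2}{1+\rho},\qquad B=1-\frac{\rho\Delta_1+\Delta_2}{1+\rho}. \tag{9}$$

**Theorem 2** *For every $p>1$ there are $\rho\in(0,1)$ and $c,\nu>0$ with the following property. Let $\varphi^{(0)},\varphi^{(1)},\dots$ be any prescribed sequence of complementarity functions of order $p$, and let $k\ge1$. On every sufficiently fine grid there are $f,g$ with $|f|,|g|\le1$ such that every run of the undamped method for (9) from $u_0=0$ satisfies*

$$\|u_j-u_*\|_1\ge c\,k^{-\nu},\qquad j=0,\dots,k .$$

Take $p=2$ and the corresponding $\rho$. Since $\|u_*\|_{H^2}\le C$ by (6) when $|f|,|g|\le1$, the two theorems give the following comparison.

**Corollary 1** *For the operators (9), consider the number of iterations needed to reach $\|u_k-u_*\|_1\le\epsilon$ from $u_0=0$, in the worst case over all grids and all $|f|,|g|\le1$. As $\epsilon\to0$, this number is*

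* *$O(\log(1/\epsilon))$ for the damped method with any fixed $\lambda\in(0,4)$;*
* *at least $c\,\epsilon^{-1/\nu}$ for the undamped method with any prescribed sequence $\lambda_k\in[0,4)$.*

## 5 Construction of the slow problems

### 5.1 Networks

Introduce a current $I=u-\Delta_2u$ and a voltage $V=\Delta_1u-u$. For the operators (9),

$$(1+\rho)Au=\rho I-V,\qquad(1+\rho)Bu=I-\rho V. \tag{10}$$

Accordingly, a *cell* with nominal resistance $R^\circ>0$ and *kink* $(I_0,V_0)$ is the pair of affine functions

$$F=\rho R^\circ(I-I_0)-(V-V_0),\qquad G=R^\circ(I-I_0)-\rho(V-V_0).$$

We use two kinds of cell:

* A *positive* cell has $I_0>0$ and $G(0,0)=0$. Its state is a ratio $s=\beta/\alpha\in[0,\infty]$.
* A *negative* cell has $I_0<0$ and $F(0,0)=0$. Its state is $s=\alpha/\beta$.

In both cases $\min(F,G)=0$ at the origin. In state $s$ the cell obeys $\alpha F+\beta G=0$, a line through its kink. We call $s=\infty$ the *idle* state.

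A point of this line is *short of* the kink if $I/I_0<1$, and *past* it if $I/I_0>1$. At such points $(F,G)\in\Xi$. By (3), Newton's method produces a new state $s'$ with

$$s'\ge s^p\ \text{ short of the kink},\qquad s'\le1\ \text{ past the kink}. \tag{11}$$

Until Section 5.4 we allow *any* successor satisfying (11). At the kink itself, either alternative may apply.

A *network* is built from cells and resistors $V=RI$ by two operations. In a series connection $N_1+N_2$, the currents agree and the voltages add. In a parallel connection $N_1\parallel N_2$, the voltages agree and the currents add.

Given the states of its cells, a network obeys a law

$$V=RI+E,\qquad R>0,\quad E\ge0 .$$

We call $R$ its slope and $E$ its offset. In series, $R$ and $E$ add. In parallel, $1/R$ and $E/R$ add. The current through the network determines the point $(I,V)$ of every cell.

We may rescale currents and voltages by positive factors. We may also form the *dual* $N^*$ through $(I,V)\mapsto(-V,-I)$, which exchanges series with parallel and positive with negative cells. These operations preserve (11).

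We next build elements with prescribed slopes. Let $L>1$ and $\rho=1/(2L)$, and let $R_i>R_a>0$. Take a positive cell with $R^\circ=(R_i-R_a)(1-\rho^2)/L$. Its reciprocal slope is

$$\frac1{R^\circ}\Big(\rho+\frac{1-\rho^2}{\rho+s}\Big).$$

Put it in parallel with a resistor of reciprocal slope $1/(R_i-R_a)-\rho/R^\circ>0$, and add a resistor $R_a$ in series. The resulting *diode* has slope

$$(1-\xi)R_i+\xi R_a,\qquad\xi=\frac L{L+\rho+s}.$$

All its lines pass through one point, its kink, which can be placed anywhere on $V=R_iI$ with $I>0$. The diode and its cell are always on the same side of their kinks. We call $R_i$ and $R_a$ the idle and active slopes. Duality gives diodes with $R_a>R_i$ and negative kink current.

Fix $\gamma\in(1/p,1)$. A diode is *active* if $s\le L^\gamma$, and has *level $m\ge0$* if $s>L^{\gamma p^m}$. The levels are nested. Past its kink a diode becomes active, and short of its kink level $m$ becomes level $m+1$. Given $\varepsilon>0$, we choose $L$ so large that

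$$1-\xi\le\varepsilon\ \text{ when active},\qquad\xi\le\varepsilon^{m+1}\ \text{ at level }m\ge1. \tag{12}$$

This is possible because $\gamma p^m-1\ge m(\gamma p-1)$. The absolute constant $\varepsilon\le10^{-6}$ will be fixed in Lemma 4.

### 5.2 Latches

A latch is a network that stays active for a guaranteed time after it is triggered. Put $C_0=10^7$.

**Definition 3** A *latch of delay $T$* is a network with a set $\mathcal A$ of *active* states and sets of states $\mathcal Q_0\supset\mathcal Q_1\supset\cdots$, disjoint from $\mathcal A$ and containing the state in which all cells are idle, such that the following hold.

**(L1)** On $\mathcal A$, both $R$ and $E$ lie in $[0.49,0.51]$. On $\mathcal Q_0$, $R\in[\frac13,2]$ and $E\le1$. On $\mathcal Q_m$ with $m\ge1$, both $|R-1|$ and $E$ are at most $\varepsilon^m$.

**(L2)** If $|I|\le C_0$, a state in $\mathcal A$ is followed by one in $\mathcal A\cup\mathcal Q_0$, and a state in $\mathcal Q_m$ by one in $\mathcal A\cup\mathcal Q_{m+1}$. In both cases the successor is in $\mathcal A$ if $I\ge2$. In the second case it is in $\mathcal Q_{m+1}$ if $I\le\frac12$.

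**(L3)** If a state in $\mathcal Q_1$ carries a current $I\ge2$, the next $T$ states are in $\mathcal A$, as long as the currents satisfy $|I|\le C_0$.

States in $\mathcal A\cup\mathcal Q_0$ are called *admissible*. The diode with slopes $1,\frac12$ and kink $(1,1)$ is a latch of delay $1$. The dual of a latch obeys $I=RV-E$ and is triggered by $V\le-2$.

Let $N$ be a latch of delay $T$, and put $z_1=1/20$ and $z_2=1/800$. Let $Z_i$ be a copy of $N^*$ with both axes scaled by $z_i$, and let $N_i$ be a copy of $N$ with both axes scaled by $z_i/10$. Let $D_i$ be $Z_i\parallel N_i$ with its voltages multiplied by $10^{-7}$. Define

$$S=N^*+D_1+D_2 .$$

The purpose of $D_i$ is to trigger $N_i$ when $N^*$ finishes. Two such detectors are needed because $N^*$ may spend one step in an intermediate state.

**Lemma 3** *If the five latches of $S$ are admissible, then $S$ has $R\in[\frac12,4]$ and $E/R\le1$. They remain admissible under voltages $v_t\in[-20,10^{-5}]$ across $S$.*

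*Suppose also that they start in $\mathcal Q_1$ at step $0$, that $v_0\le-4$, and that $v_t>-4$ implies $|v_{t'}|\le10^{-5}$ for all $t'>t$. Then at each of the steps $1,\dots,2T$, at least one of them is active.*

*Proof* By (L1), $N^*$ has slope in $[\frac12,3]$ and ratio of offset to slope at most $1$. The network $Z_i\parallel N_i$ has slope in $[\frac15,\frac65]$ and ratio at most $1.3z_i$. This proves the bounds for $S$.

Its current therefore satisfies $|I|\le41$. The voltage $W_i$ of $Z_i\parallel N_i$, before multiplication by $10^{-7}$, satisfies $|W_i|\le50$. So (L2) applies to all five latches, and the voltage of $N^*$ is within $10^{-5}$ of $v_t$.

Suppose that $N_i$ is in $\mathcal Q_1$. If $Z_i$ has the parameters $R,E$ of (L1), then $W_i=(I+z_iE)/(1+R)$, up to an error $O(\varepsilon)(|I|+z_i)$. This gives two implications.

(a) If $I\le-5z_i$ and $Z_i$ is in $\mathcal A\cup\mathcal Q_1$, then $W_i\le-2z_i$. At the next step $Z_i$ is active and $N_i$ is still in $\mathcal Q_1$.

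(b) If $I\ge-z_i/8$ and $Z_i$ is active, the current of $N_i$ exceeds $z_i/5$. Hence $N_i$ is active for the next $T$ steps.

Let $t\ge1$ be the first step at which $N^*$ is not active; if there is none, we are done. By (L3), $t\ge T+1$. At steps $0,\dots,t-1$ we have $I\le-\frac14=-5z_1$. By (a), both $Z_i$ are active at step $t$, and both $N_i$ are in $\mathcal Q_1$.

By (L2), $v_{t-1}>-4$. Hence $|v_{t'}|\le10^{-5}$ for $t'\ge t$, and $N^*$ is in $\mathcal Q_1$ at step $t+1$. At that step $|I|<10^{-4}<z_2/8$.

If $I\ge-z_1/8$ at step $t$, apply (b) to $N_1$. Otherwise $I<-z_1/8=-5z_2$, so (a) applies to $D_2$ at step $t$, and (b) applies to it at step $t+1$. In both cases some latch is active at every step from $1$ to $t+T$. □

### 5.3 Doubling the delay

The network $S$ has the longer delay, but its offset is weak during the second half. The next construction restores (L1)–(L3) with unchanged constants. It uses Newton's overshoot to trigger a greatly enlarged copy of $S$.

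**Lemma 4** *There is an absolute $\varepsilon>0$ for which one fixed construction turns every latch of delay $T$ into a latch of delay $2T$.*

*Proof* Let $M$ be a large absolute constant, and put $r=M^{-2}$ and $\delta=200/M$. Take the following diodes.

| Diode | Idle slope | Active slope | Kink current |
|---|---|---|---|
| $X$ | $1$ | $r$ | $1$ |
| $X'$ | $1$ | $r$ | $1+\delta$ |
| $Y$ | $r$ | $1$ | $-20M$ |
| $Y'$ | $r$ | $1$ | $-M$ |

Let $MS$ denote $S$ with both axes scaled by $M$, and put

$$P=X'+Y',\qquad K=Y+(P\parallel MS).$$

We study the network $X\parallel K$, with voltage $V$ and current $|I|\le4C_0$. Let $U$ be the common voltage of $P$ and $MS$, and let $I_P,I_S$ be their currents. Then

$$I_Y=I_P+I_S,\qquad I_X=I-I_Y,\qquad V=V_Y+U .$$

All implied constants below are absolute. We fix $M$ first, and then take $\varepsilon$ so small that the errors of size $\varepsilon$ in (12) and (L1) are absorbed in the estimates.

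We distinguish three types of state.

* $K$ is *quiet* if $X',Y,Y'$ have level $1$ and its five latches are in $\mathcal Q_1$.
* $K$ is *regular* if its latches are admissible and either $Y'$ is active or $X'$ has level $1$. Quiet states are regular.
* In a *launch* state, $X,X'$ are active, $Y,Y'$ have level $1$, and the latches are in $\mathcal Q_1$.

*Step 1: quiet states.* Here $K$ behaves, up to negligible errors, like its idle resistance, which is within $10^{-3}$ of $\frac12$. All currents and voltages are $O(1)$. So $Y,Y'$ are short of their kinks, and the latches, which are scaled by $M$, pass from $\mathcal Q_m$ to $\mathcal Q_{m+1}$.

The diode $X$ is past its kink exactly when $V>1$. If $X'$ is at or past its kink, then $V\ge1+\delta-20/M>1$. If $V\ge\frac32$, both diodes are past their kinks, and the next state is a launch state.

*Step 2: launch states.* Adding the voltages around the loop formed by the four diodes gives $4rI_Y=-\delta+O(r)$. Hence

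$$I_Y,\ I_P=-50M+O(1),\qquad U,\ V=1+O(1/M).$$

At the next step $X,Y,Y'$ are active and the latches are still in $\mathcal Q_1$. In particular, $K$ is regular.

*Step 3: regular states with $X$ active.* The network $P$ has slope in $[0.99,2]$ and ratio of offset to slope at most $M+2$. Together with Lemma 3, this gives

$$I_Y\ge3.02\min(0,U)-2M-2. \tag{13}$$

Moreover, $K$ has slope in $[\frac14,3]$ and offset $O(M)$. Since $X$ is active, $V=1+O(1/M)$.

The diode $Y$ is short of its kink. Otherwise $V_Y<0$, so $U>0$, and (13) contradicts $I_Y\le-20M$. It follows that $U\le2$. Also $U\ge-20M$, because $U<0$ implies $I_Y\le0$ and hence $V_Y\le20M$.

If $Y$ is active, then $-U\ge0.99(I_Y+20M)-3$, which we combine with (13). If $Y$ has level $1$, then $V_Y=O(1/M)$. Thus

$$U\le-4M\ \text{ if $Y$ is active},\qquad|U|\le2\ \text{ if $Y$ has level }1. \tag{14}$$

Next, the inequalities $I_P\ge-M$ and $V_{X'}\ge1+\delta/2$ cannot both hold. They would give in turn

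$$U\ge1+99/M,\qquad I_S\ge-M,\qquad I_Y\ge-2M,\qquad V\ge1+79/M .$$

But then $I_X\le3M$, and the active diode $X$ gives $V\le1+6/M$.

Two facts follow: $X'$ is short of its kink, and if $X'$ is active then $Y'$ is past its kink. So at the next step either $Y'$ is active or $X'$ has level $1$. The latches remain admissible by Lemma 3. Therefore $K$ remains regular.

*Step 4: $X$ stays active until $K$ is quiet.* In the situation of Step 3, let $e$ be the sum of the offsets of $Y$, $Y'$ and the five scaled latches. The parallel connections $P\parallel MS$ and $Z_i\parallel N_i$ join parts of comparable slopes. Hence the offset of $K$ is at least $ce$, and the currents and voltages of these seven parts are $O(e+1)$. If one of the seven is active, its offset is at least $cM$. For a small absolute $c_1>0$, we obtain two cases.

* If $e\ge c_1M$, then $I_Y\le-cM$. So $X$ is past its kink and stays active.
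* If $e<c_1M$, none of the seven parts is active, and $X'$ has level $1$ by regularity. The three diodes of $K$ are short of their kinks. In its own units, each latch has current and voltage of modulus at most $\frac12$. So $K$ is quiet at the next step.

*Step 5: duration.* Count the step after a launch as step $0$. While $X$ is active, $Y$ is short of its kink. Once $Y$ is no longer active, it therefore has level $1$ from the following step on. By (14), the voltages $v_t=U/M$ satisfy all the hypotheses of Lemma 3.

By induction on the step, $Y$ is active at step $0$, some latch is active at each of the steps $1,\dots,2T$, and the first case of Step 4 keeps $X$ active throughout.

*Step 6: normalization.* Let $R_c$ be the idle slope of $X\parallel K$. It is within $10^{-3}$ of $\frac13$ and does not depend on $N$. Add a resistor $R_c$ in series, and multiply currents by $R_c$ and voltages by $\frac12$. A law with parameters $(R,E)$ becomes one with parameters $\big(\frac12(1+R/R_c),\frac12E\big)$. For this new network define:

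* $\mathcal A$: the launch states, and the states with $X$ active and $K$ regular;
* $\mathcal Q_0$: the states with $X$ not active and $K$ quiet;
* $\mathcal Q_m$, $m\ge1$: the states with the four diodes at level $m$ and the five latches in $\mathcal Q_{m+1}$.

On $\mathcal A$ the parameters are $(\frac12,\frac12)+O(1/M)$. The bounds on $\mathcal Q_0$ follow from Step 1. On $\mathcal Q_m$ the parameters differ from $(1,0)$ by at most $C_M\varepsilon^{m+1}\le\varepsilon^m$, where $C_M$ depends only on $M$. This proves (L1).

Steps 1–4 give the transitions in (L2), so only its thresholds remain. A normalized current of at least $2$ means $I\ge5.9$. Since $K$ has slope at least $\frac14$ in regular states, $V\le1$ would imply $I\le5$. Hence $X$ is past its kink; launch states were treated in Step 2. A normalized current of at most $\frac12$, with $K$ quiet, gives $V<1$, so all levels rise.

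Finally, in $\mathcal Q_1$ a normalized current of at least $2$ gives $V\ge\frac32$. Steps 1 and 5 then prove (L3) with delay $2T$. □

This fixes $\varepsilon$, then $L$, and then $\rho$, in terms of $p$ alone.

### 5.4 Proof of Theorem 2

Let $J$ be the least integer with $T=2^J>k$. Applying Lemma 4 $J$ times gives a latch of delay $T$. It is a binary tree of depth $O(J)$ whose leaves are cells and resistors, and its kinks are bounded by $C^J$.

*Step 1: weights.* Give a resistor $R$ the nominal resistance $R/\rho$. Replace each leaf temporarily by its nominal resistance, and send a unit current through the network. Let $i_n,v_n>0$ be the resulting current and voltage at node $n$.

The nominal resistance of any subnetwork is within a factor $1/\rho$ of its idle slope. Every latch has idle slope $1$, so the ratios of the idle slopes of siblings lie in a finite set independent of $J$. Consequently $c\le v_{\rm root}\le C$ and $i_n,v_n\ge C^{-J}$.

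Use the normalized variables $\hat I_n=I_n/i_n$ and $\hat V_n=V_n/v_n$. Every cell now has $R^\circ=1$. At a series node, $\hat I$ is common and $\hat V$ is a weighted mean, with weights independent of the state. At a parallel node the roles are exchanged.

Close the network by requiring $\hat V=-\hat I$ at the root. In each state there is a unique solution, with root current

$$y=-\frac E{R+v_{\rm root}}.$$

In active states, $-2\le y\le-c_2$ for a constant $c_2>0$.

The products $IV$ add in both kinds of connection, so $\sum_ei_ev_e\hat I_e\hat V_e\le0$. Each leaf obeys $\hat V_e=R_e\hat I_e+E_e$ with $R_e\in[\rho,1/\rho]$ and $|E_e|\le C^J$. By the Cauchy–Schwarz inequality, all normalized currents and voltages are bounded by $C^J$ in every state, after enlarging $C$.

We may therefore replace each resistor by an idle negative cell whose kink lies beyond this bound. By (11), these cells stay idle.

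*Step 2: a Newton trajectory that avoids the kinks.* Send the current $2$ through the idle latch. Let $\mathbf s_0$ be the successor in which cells past their kinks have $s=0$ and all others have $s=\infty$. Starting from $\mathbf s_0$, solve the closed network and update each cell by $(\alpha,\beta)=-\nabla\varphi^{(j)}(F,G)$.

Away from the kink, the ray containing $(F,G)$ is determined by the old state and by the side of the kink. By homogeneity, the same is true of the new state. Hence only finitely many states can occur in $T$ steps, and this finite set does not depend on the positions of the kinks.

Fix one of these states and one cell. The rest of the closed network imposes on that cell a line of negative slope, independent of the cell's own kink. The condition that the cell sits at its kink is therefore a nontrivial linear equation in the positions of the kinks along their idle lines. Arbitrarily small displacements of the kinks avoid all these finitely many equations.

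Some sequence $\mathbf s_0,\dots,\mathbf s_{T-1}$ occurs for arbitrarily small such displacements. By continuity it satisfies (11) for the original network, so its states are active by (L3). Fix a small displacement that produces this sequence. The root currents then satisfy

$$y_j\le-c_2/2,\qquad0\le j<T, \tag{15}$$

and all leaf values $(F,G)$ lie in $\Xi$.

*Step 3: transfer to the grid.* At step $j$ the family $(\hat V_n+y_j,\ y_j-\hat I_n)$ is compatible. For $\delta>0$, Lemma 1 gives sets $O_e$, common to all steps, and functions $\psi_j$. Put $U_j=y_j+\psi_j$.

If $(\hat I_0,\hat V_0)$ is the normalized kink of the leaf $e$, define on $O_e$

$$f=\frac{\rho\hat I_0-\hat V_0}{1+\rho},\qquad g=\frac{\hat I_0-\rho\hat V_0}{1+\rho},$$

and put $f=g=0$ elsewhere. The solution of (1) is then $u_*=0$.

For $h\le h(\delta)$, all but a fraction $2\delta$ of the grid points have their five-point stencil inside one rectangle of some $O_e$. At these points,

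$$U_j-\Delta_2U_j=\hat I_e+\psi_j,\qquad\Delta_1U_j-U_j=\hat V_e-\psi_j .$$

By (10), $F(U_j)$ and $G(U_j)$ there equal the leaf values divided by $1+\rho$, up to errors that vanish with $\delta$. They are bounded by $C^J$ on the whole grid.

Keep $J$ fixed. Take any sequence $\delta\to0$, any meshes $h\le h(\delta)$, and any undamped runs with $u_0=U_0$. We claim that

$$\|u_j-U_j\|_{H^2}\to0,\qquad0\le j<T. \tag{16}$$

This is clear for $j=0$. If it holds for some $j<T-1$, the difference between $(F(u_j),G(u_j))$ and the scaled leaf values tends to zero in measure. Since $\varphi^{(j)}$ is continuously differentiable near $\Xi$, so does the difference between $\theta_j$ and the weights of $\mathbf s_{j+1}$. Hence

$$\theta_jF(U_{j+1})+(1-\theta_j)G(U_{j+1})$$

is bounded and tends to zero in measure, and therefore in norm. By (8), it equals $(\theta_jA+(1-\theta_j)B)(U_{j+1}-u_{j+1})$. Proposition 1 proves (16) for $j+1$.

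By (15) and (16), there is $\delta>0$ such that, on every grid with $h\le h(\delta)$, every run satisfies $\|u_j-u_*\|_1\ge c_2/4$ for $j<T$.

*Step 4: scaling.* Replace $u$ by $u-U_0$. The starting point becomes zero, and the new data $f-AU_0$ and $g-BU_0$ are bounded by $C^J$. Divide them by $C^J$. By homogeneity, the errors at steps $0,\dots,k$ are at least $c_2C^{-J}/4$. Since $2^J\le2k$, this is at least $ck^{-\nu}$ with $\nu=\log_2C$. □

**Remark 2** For the family $\varphi_\lambda$, the weight $\theta$ is jointly continuous in $(\lambda,a,b)$ at the points of $[0,4)\times\Xi$. Step 3 thus applies to all parameter sequences close enough to the prescribed one. The dynamic rule of [2], also used in [1], takes $\lambda$ no larger than the merit value once that value is small. On the data $t(f,g)$ with $t\to0$, its updated parameters tend to zero. With full steps, this rule therefore obeys the same lower bound for the error relative to the size of the data.

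## 6 Conclusions

For two elliptic operators on a periodic grid, the line search does more than secure convergence. It can lower the worst-case iteration count from at least a power of $1/\epsilon$ to $O(\log(1/\epsilon))$. No schedule of the Kanzow–Kleinmichel parameter fixed in advance achieves this with full steps.

The lower bound has three limitations. The anisotropy is fixed but large. The right-hand sides are bounded but not uniformly smooth, and we do not estimate how fine the grid must be. Rules that choose the parameter from the data are covered only as in Remark 2, because a general rule could steer a cell onto its kink, where the transfer to the grid fails. We do not know whether these restrictions can be removed.
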